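# Certified Detection for Random Subspace Method: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Random subspace method underlies many certified defenses, and EnsembleSHAP (Wang & Jia, 2026) explains its predictions using votes that it has already computed. The main theorem of that work states that an attacker who changes the prediction must leave a computable number of modified features among the top-ranked ones. We show that this theorem is false as stated, even with two labels, exact probabilities and no ties, so it cannot be proved at full strength. We then prove corrected versions from one short counting lemma. Specifically, 1) the published condition is sound, unchanged, for attacks that only move votes to the winning label, 2) a modified condition is sound without that restriction, for any number of labels, and 3) with two labels, the published condition is sound without that restriction in two explicit cases. On our family of counterexamples, the threshold given by the modified condition is sharp.

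## 1 Introduction

Random subspace method (Ho, 1998) classifies an input by letting a base model vote on random groups of its features. An attacker who modifies few features reaches few groups, which yields certified robustness (Levine & Feizi, 2020). When a larger attack does succeed, a user would like to know which features were modified. Wang & Jia (2026) address this with EnsembleSHAP, which scores each feature by how often it lies in a group that votes for the predicted label. Their Theorem 1 gives a condition under which at least $r$ modified features should be among the $e$ highest-scoring ones.

However, the published proof, which is the only one we know, has two drawbacks. Firstly, it is long. It optimizes over the attack and over two sets of features, and it runs a separate chain of inequalities for each of the theorem's two alternatives. Secondly, it counts votes as if they could only move to the attacker's label. An attacker can also take votes away from that label, or send them to a third one. Either move can defeat the theorem itself.

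**Our contributions.** We set out to simplify the proof of the full theorem. That goal cannot be met, and we give counterexamples that can be checked by hand (Proposition 1). In its place we prove one counting lemma, which treats both alternatives together and involves no optimization. It gives the published condition for the attacks that the published argument has in view (Theorem 1), and a corrected condition for general attacks (Theorem 2). Our proofs rely on no outside result.

## 2 Background and Related Work

### 2.1 Random Subspace Method

**Building an ensemble model.** An input $x$ has $d$ features, indexed by $[d]$, and there are $C$ labels. A *group* is a $k$-element subset of $[d]$, and $Z$ is a uniformly random group. The *vote* $h(Z)$ is the output of an arbitrary base model on $x$ with all features outside $Z$ masked. The ensemble predicts
$$H(x)=\arg\max_c p_c,\qquad p_c=\Pr(h(Z)=c).$$
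Primes denote the same quantities at a perturbed input $x'$.

**Certified defenses.** If $Z$ contains no modified feature, then $h'(Z)=h(Z)$. This observation is the basis of the certificate of Levine & Feizi (2020) and of its top-$k$ extension by Jia et al. (2022a). It is the only property of the base model that we use.

### 2.2 Feature Attribution

The EnsembleSHAP score of feature $i$ for label $c$ is
$$\alpha_i^c(x)=\tfrac1k\Pr(i\in Z,\ h(Z)=c).$$

**Attacks on feature attribution.** Several works bound how far an explanation can move under a perturbation (Levine et al., 2019; Lin et al., 2023). An explanation-preserving attack (Noppel & Wressnegger, 2024) has a different aim: to change the prediction without the explanation revealing it. Wang & Jia (2026) introduced certified detection to counter such attacks.

**Existing proof techniques.** MultiGuard (Jia et al., 2022b) certifies the overlap of a fixed set with a top-ranked list. It compares the items wrongly left out with those wrongly included, both individually and jointly. Wang & Jia (2026) apply this comparison to attribution. We keep it, and we also keep their two counts of how much the attacked groups can contribute to unmodified features. Our additions are the splitting of votes in Section 3.3, the corrected condition and the counterexamples.

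## 3 Certificate Design

### 3.1 Problem Formulation

Let $y=H(x)$, $T<d$ and $e\le d$. An *attack* is an input $x'$ that differs from $x$ on a set $M$ of at most $T$ features and has $H(x')=c\ne y$. The explanation reports the set $E$ of the $e$ features with the largest scores $\alpha_i^c(x')$. The *certified detection size* $\mathcal D(x,T)$ is the minimum of $|M\cap E|$ over all attacks.

Fix a label $c\neq y$ and an integer $1\le r\le\min(T,e)$, and put
$$t=T-r+1,\qquad s=e-r+1,\qquad a_i=k\,\alpha_i^c(x).$$
The defender has valid bounds $\underline p_y\le p_y$, $\overline p_c\ge p_c$ and $0\le\underline a_i\le a_i\le\overline a_i$. If these come from sampling, our results hold whenever the sampled bounds are valid. We use the following notation.

- $\Delta=\underline p_y-\overline p_c$.
- $L_j$ is the sum of the $j$ smallest $\underline a_i$.
- $W$ is the sum of the $s$ largest $\overline a_i$, and $w$ is the $s$-th largest.
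- $\pi_j=1-\binom{d-j}{k}/\binom dk$ is the probability that $Z$ meets a given $j$-set.
- $\eta=\frac kd-\binom{d-1-T}{k-1}/\binom dk$ is the probability that $Z$ meets a given $T$-set and contains a given feature outside it.

Finally, let
$$B(\gamma)=\min\Big\{\,w+\eta,\ \ \frac{W+(k-1)\gamma}{s}\,\Big\}.$$
We call the two entries the *individual term* and the *joint term*. After multiplication by $k$, the two alternatives in Theorem 1 of Wang & Jia (2026) combine into the single condition
$$\frac{\Delta/2+L_t-(r-1)k/d}{t}\ \ge\ B(\Delta/2).\tag{P}$$

That theorem identifies $\mathcal D(x,T)$ with the largest $r$ for which (P) holds for all $c\ne y$. Its proof and its applications concern only the lower bound, so we consider the following weaker statement.

**Published claim.** *If (P) holds for every $c\ne y$, then $\mathcal D(x,T)\ge r$.*

### 3.2 Design Goal

We want sound conditions that use only the bounds above. Our positive results assume two conventions.

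- **(C1)** Either the scores at $x'$ have no tie between ranks $e$ and $e+1$, or the certifying inequality is strict.
- **(C2)** Either $|M|=T$, or $r>e+T-d$.

The published proof also needs a strict comparison of scores, and it takes $|M|=T$ throughout. Convention (C2) is automatic when $e+T\le d$. Example 3 shows that it cannot be dropped.

### 3.3 Our Design

The published proof tracks the differences $a_i'-a_i$. Gained and lost votes cancel in these differences, so counting bounds do not apply to them. We instead split the groups that vote for $c$ after the attack into two parts. Every group in the *old* part already voted for $c$, and every group in the *new* part meets $M$. The clean scores control the old part, and counting controls the new part. A group with both properties may go in either part, and the two extreme choices give our two theorems.

## 4 Theoretical Analysis

### 4.1 Failure of the Published Claim

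**Proposition 1.** *The published claim is false for $C=2$. It is also false for $C=3$ with $T=1$. In both cases there is a counterexample with exact bounds, exactly $T$ modified features and no tie in the vote or at rank $e$, in which (P) holds strictly against each of the two terms.*

Examples 1 and 2 in Section 5 prove this proposition.

### 4.2 Certified Detection of Adversarial Features

Call an attack with label $c$ *direct* if every group whose vote changes ends up voting for $c$.

**Theorem 1 (Published condition).** *Assume (C1) and (C2), and let $x'$ be a direct attack with label $c$. If $\Delta>0$ and (P) holds for $c$, then $|M\cap E|\ge r$.*

For general attacks, put $\sigma=\pi_T-\pi_t$ and $\omega_j=jk/d-\pi_j$, and define
$$\Gamma=g+\max_{0\le j\le T}(L_j-\omega_j),\qquad
g=\begin{cases}\Delta/2,& C=2,\\[2pt] \max\{1/C-\overline p_c,\ \Delta-\pi_T\},& C\ge3.\end{cases}$$

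**Theorem 2 (Corrected condition).** *Assume (C1) and (C2), and let $x'$ be any attack with label $c$. If $\Gamma>0$ and*
$$\frac{\Gamma-\sigma}{t}\ \ge\ B(\Gamma),\tag{Q}$$
*then $|M\cap E|\ge r$. In particular, $\mathcal D(x,T)\ge r$ if $r>e+T-d$ and, for every $c\ne y$, we have $\Gamma>0$ and strict inequality in (Q).*

Here $g$ is a lower bound on the net gain of label $c$. The term $\omega_j$ corrects for groups that are counted repeatedly when $j$ scores are added.

With two labels, part of the published claim holds for general attacks.

**Corollary 1.** *Let $C=2$. Theorem 1 holds without the word "direct" in each of these cases:*

1. *$L_t=0$;*
2. *$r>T/2$, and (P) holds against the individual term.*

The proofs are in Appendix A. Appendix B identifies the steps of the published proof that fail.

## 5 Evaluation on Explicit Ensembles

### 5.1 Setup

Let $x$ be the zero vector and $x'$ the indicator vector of $M$, with a mask symbol different from $0$ and $1$. A masked input then reveals both $Z$ and its modified entries. Hence any $h$ and $h'$ that agree on the groups avoiding $M$ come from a single base model.

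All bounds in this section are exact. We multiply probabilities by $\binom dk$, so that they become counts. For $k=2$, groups are the edges of a complete graph, $a_i$ is the degree of $i$ among the edges that vote for $c$, and
$$\eta=T,\qquad \omega_j=\tbinom j2 .$$

### 5.2 Counterexamples

**Example 1 (Two labels).** Let $k=2$, $T\ge2$, $n\ge 2T-1$, $d=2n$, $e=n$ and $r=1$. Split the features into a left half and a right half. A pair votes for $c$ if it lies within one half, and for $y$ otherwise. Thus $y$ wins by $n^2$ votes to $n^2-n$, and every $a_i$ equals $n-1$. Subtracting $n-1$ from both sides of (P) gives
$$\frac{n}{2T}\ \ge\ \min\Big\{T,\ \frac12\Big\}.$$
This holds strictly against both terms when $n>2T^2$.

The attacker modifies a set $M$ of $T$ left features and picks a set $S$ of $m$ other left features. After the attack, a pair that meets $M$ votes for $c$ exactly when it joins $M$ to $S$ or to the right half. The net gain of $c$ is
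$$T(n+m)-\Big[T(n-1)-\tbinom T2\Big]=T(m+1)+\tbinom T2,\tag{1}$$
and $c$ wins if this exceeds $n/2$. The new scores are $n+m$ on $M$, $n+T-1$ on the right half, and at most $n-1$ elsewhere.

Take $m=T-2$. Then $E$ is exactly the right half, so $M\cap E=\emptyset$. The published claim therefore fails whenever
$$2T^2<n<3T(T-1),$$
and such an $n$ exists for every $T\ge4$. For $T=4$ and $n=33$, the left side of (P) is $36.125$, while the two terms are $36$ and $32.5$. The attack has the following effect.

| | Votes for $y$ | Votes for $c$ | Score on $M$ | Score on the right half |
|---|---|---|---|---|
| Before | 1089 | 1056 | 32 | 32 |
| After | 1071 | 1074 | 35 | 36 |

**Example 2 (Three labels).** Let $k=2$, $d=17$, $e=16$ and $T=r=1$. The features are the elements of $\mathbb Z_{16}$ and one further feature $*$. The 16 pairs containing $*$ vote for label 1. The 48 pairs at cyclic distance at most 3 vote for label 2. Of the other 72 pairs, any 47 vote for label 1 and the remaining 25 for label 3. The totals are $(63,48,25)$.

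For $c=2$, the left side of (P) is $7.5$, and the two terms are $7$ and $6+7.5/16$. For $c=3$, the left side is $19$. Every score for label 3 is at most $9$, so both terms are below $11$. Thus (P) holds strictly in every case.

The attacker modifies $*$ so that its 16 pairs vote for label 3. The totals become $(47,48,41)$, and label 2 wins without gaining a vote. For label 2, the feature $*$ has score $0$ and every other feature has score $6$. Hence $M\cap E=\emptyset$.

**Example 3 (Need for (C2)).** Let $k=1$ and $d=7$, with four features voting for $y$ and three for $c$. For $T=6$, $e=5$ and $r=2$, condition (P) reads $1/10\ge0$. Yet a direct attack on a single feature changes the prediction, and then $|M\cap E|\le1$.

### 5.3 Sharpness of the Corrected Condition

In Example 1 we have $\sigma=0$ and $\Gamma=n/2+T(n-1)-\binom T2$. So (Q) holds strictly against the individual term exactly when
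$$n>3T^2-T.$$
In that range, Theorem 2 guarantees that a modified feature is reported, however ties are broken.

If $n<3T^2-T$, take $m=T-1$. By (1), label $c$ gains $(3T^2-T)/2>n/2$ votes and wins. The features of $M$ tie with the right half, so the right half is a valid top-$n$ list that misses $M$. Hence no certificate valid under arbitrary tie-breaking can lower the threshold $3T^2-T$ on this family. We do not claim that (Q) is optimal for every ensemble.

## 6 Conclusion and Future Work

The certified detection theorem for EnsembleSHAP is false for general attacks. One counting lemma proves it for direct attacks and also gives a corrected certificate for general ones. Two directions remain: 1) recomputing the published certified detection rates with (Q), which we have not done; and 2) determining the best certificate obtainable from label probabilities and importance scores alone.

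## A Proof for Certified Detection of Adversarial Features

*Proof sketch.* If detection fails, then $t$ modified features rank below $s$ unmodified ones. Apart from a set of probability $\sigma$, every group in the new part contains one of these $t$ features. It contains at most $k-1$ of the $s$ features. If the new part is large enough, this contradicts the ranking.

The complete proof follows.

**Reduction to $|M|=T$.** Suppose $|M|<T$ and $|M\cap E|<r$. Enlarge $M$ to size $T$, adding features outside $E$ first. By (C2) there are $d-e\ge t$ features outside $E$. So either $M\cap E$ is unchanged, or $|M\cap E|\le T-t=r-1$. It therefore suffices to prove $|M\cap E|\ge r$ when $M$ is a $T$-set containing all the modified features.

Fix such an $M$ and define the events
$$A=\{h(Z)=c\},\qquad A'=\{h'(Z)=c\},\qquad K=\{Z\cap M\ne\emptyset\}.$$
Votes do not change outside $K$, so $A'\setminus K=A\setminus K$.

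**Lemma 1.** *Let $A'$ be the disjoint union of events $O\subseteq A$ and $N\subseteq K$. Suppose that $\Pr(N)\ge\gamma>0$, and that $\sum_{i\in U}\Pr(i\in Z,\,O)\ge\lambda$ for every $t$-set $U\subseteq[d]$. Under (C1), the inequality*
$$\frac{\gamma+\lambda-\sigma}{t}\ \ge\ B(\gamma)\tag{2}$$
*implies $|M\cap E|\ge r$.*

*Proof.* Write $a_i'=o_i+\nu_i$, where $o_i=\Pr(i\in Z,\,O)\le\overline a_i$ and $\nu_i=\Pr(i\in Z,\,N)$.

We may assume $\gamma=\Pr(N)$, because increasing $\gamma$ preserves (2) and its strictness. This is clear if (2) holds against the individual term. Against the joint term, (2) reads
$$\gamma\Big(\frac1t-\frac{k-1}{s}\Big)\ \ge\ \frac Ws-\frac\lambda t+\frac\sigma t .$$
The right side is nonnegative because $\lambda/t\le\frac1d\sum_i o_i\le W/s$, so the coefficient of $\gamma$ is nonnegative.

Suppose $|M\cap E|<r$. Choose a $t$-set $U\subseteq M\setminus E$ and an $s$-set $V\subseteq E\setminus M$. Every group in $N$ meets $M$, so it contains at most $k-1$ features of $V$. The probability that $Z$ meets $M$ but misses $U$ is $\sigma$. Hence
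$$\sum_{u\in U}\nu_u\ge\gamma-\sigma,\qquad \max_{v\in V}\nu_v\le\eta,\qquad \sum_{v\in V}\nu_v\le(k-1)\gamma .$$
For the old part we have
$$\sum_{u\in U}o_u\ge\lambda,\qquad \min_{v\in V}o_v\le w,\qquad \sum_{v\in V}o_v\le W.$$
Adding the corresponding bounds and using (2) gives
$$\max_{u\in U}a_u'\ \ge\ \frac{\gamma+\lambda-\sigma}{t}\ \ge\ B(\gamma)\ \ge\ \min_{v\in V}a_v' .$$
So an unreported feature scores at least as high as a reported one, and strictly higher if (2) is strict. Under (C1) this is impossible. ∎

We use below that $\sigma\le(r-1)k/d$. This is the union bound over the $r-1$ features of a $T$-set that lie outside a given $t$-subset.

**Proof of Theorem 1.** The attack is direct, so $A\subseteq A'$, and every changed vote lies in $A'\setminus A\subseteq K$. Take $O=A$ and $N=A'\setminus A$. Then
$$p_c+\Pr(N)=p_c'\ \ge\ p_y'\ \ge\ p_y-\Pr(N),$$
so $\Pr(N)\ge\Delta/2$. Condition (P) implies (2) with $\gamma=\Delta/2$ and $\lambda=L_t$, and Lemma 1 applies. ∎

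**Proof of Theorem 2.** Take $O=A\setminus K$ and $N=A'\cap K$, so that
$$\Pr(N)=(p_c'-p_c)+\Pr(A\cap K).$$

The first summand is at least $g$. For $C=2$, this follows from $p_c'\ge\frac12=\frac12(p_y+p_c)$. For $C\ge 3$, it follows from $p_c'\ge1/C$ and $p_c'\ge p_y'\ge p_y-\pi_T$.

For the second summand, let $J\subseteq M$ have $j$ elements and put $X=|Z\cap J|$. Write $z_+=\max(z,0)$. Then $\mathbb I(X\ge1)=X-(X-1)_+$, and taking expectations gives $\mathbb E(X-1)_+=\omega_j$. Therefore
$$\Pr(A\cap K)\ \ge\ \Pr(A,\ X\ge1)\ \ge\ \sum_{i\in J}a_i-\omega_j\ \ge\ L_j-\omega_j .$$

Thus $\Pr(N)\ge\Gamma$. Condition (Q) is (2) with $\gamma=\Gamma$ and $\lambda=0$, and Lemma 1 applies. ∎

**Proof of Corollary 1.** Use the split from the proof of Theorem 2, for which $\Pr(N)\ge\Gamma\ge\Delta/2>0$. In case 1, condition (P) implies (2) with $\gamma=\Delta/2$ and $\lambda=0$.

In case 2 we have $T\ge2t-1$, so $M$ has two $t$-subsets $J_1,J_2$ that share at most one feature. For every group $Z$,
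$$(|Z\cap J_1|-1)_+ +(|Z\cap J_2|-1)_+\ \le\ (|Z\cap M|-1)_+ .$$
Taking expectations gives $2\omega_t\le\omega_T$. Since $\sigma=(r-1)k/d-\omega_T+\omega_t$, we obtain
$$\Gamma-\sigma\ \ge\ \Delta/2+L_t-\omega_t-\sigma\ \ge\ \Delta/2+L_t-(r-1)k/d .$$
So (P) against the individual term implies (Q), and strictness is preserved. ∎

## B Discussion on Certified Detection of Adversarial Features

Write $\delta_i=a_i'-a_i$. Two steps in Appendix B of Wang & Jia (2026) are valid for direct attacks but fail in general. The numbers below are counts, and Example 1 is taken with $T=4$ and $n=33$.

**1) Gain of the modified features.** The published proof uses $\sum_{i\in M}\delta_i\ge(p_y-p_c)/2$. In Example 1 the two sides are $12$ and $16.5$. A lost pair inside $M$ costs label $c$ one vote but costs $M$ two units of score, and $\omega_j$ accounts for this. In Example 2 the two sides are $0$ and $7.5$, because a third label absorbs the votes taken from $y$. This is why $g$ replaces $\Delta/2$.

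**2) Gain of the unmodified features.** For the joint term, the published proof uses $\sum_{v\in V}\delta_v\le(k-1)\sum_{i\in M}\delta_i$. In Example 1 the two sides are $132$ and $12$. The attacker moves votes for $c$ from one half to the other, which raises the scores on $V$ with little net change on $M$. Lemma 1 applies the factor $k-1$ to the probability of the event $N$, in which no cancellation occurs.
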